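\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\def\F{\mathbb{F}}
\def\Fb{\overline{\mathbb{F}}_p}
\def\Qb{\overline{\mathbb{Q}}}
\def\B{\mathcal{B}}
\def\m{\mathfrak{m}^{[p]}}
\def\relwt{\texttt{rel-wt}}
\def\wt{\texttt{wt}}

\begin{document}

\title{The number of weights of Generalized Reed--Muller codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many distinct weights the Generalized Reed--Muller code $RM_p(r,m)$ has when the order $r\ge3$ is fixed and $m$ grows. Ax's divisibility theorem leaves room for about $p^{\frac{r-1}{r}m}$ weights. We prove that for every prime $p$ larger than a polynomial in $r$, the true number is $p^{\frac{r-2}{r-1}m+O(\sqrt m)}$. So the exponent is the one that Ax's theorem gives for the code of order $r-1$.

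For every prime $p$ and every $r\ge4$, the same formula counts the relative weights which lie at least a small fixed distance below $1-1/p$. For the total count some assumption on $p$ is necessary: the binary code has at least $(2^{r-1}-1)^{m/r-O(\sqrt m)}$ weights, which is exponentially more.
\end{abstract}

\section{Introduction}

This paper counts the distinct weights of Generalized Reed--Muller codes of fixed order.

\begin{dfn}[Codes and weights]
For a prime $p$, the code $RM_p(r,m)$ consists of the functions $f:\F_p^m\to\F_p$ given by polynomials of total degree at most $r$. We write $\wt(f)$ for the number of points where $f$ does not vanish, $\relwt(f)=p^{-m}\wt(f)$, and
$$
W_p(r,m)=\{\relwt(f): f\in RM_p(r,m)\}.
$$
\end{dfn}

Two general restrictions on $W_p(r,m)$ are relevant here. Ax~\cite{ax} showed that $p^{\lceil m/r\rceil-1}$ divides every weight, so $W_p(r,m)$ lies in an arithmetic progression with about $p^{(1-1/r)m}$ terms. Lovett~\cite{lov} showed that the relative weights of a fixed order accumulate only at fractions whose denominator is a power of $p$. Their closure therefore has measure zero, and the proportion of Ax's progression that they occupy tends to zero with $m$.

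These results do not say how large $W_p(r,m)$ is. For $r=2$ the classification of quadratic forms shows that it grows linearly in $m$. For higher orders we find the answer over all large prime fields. Throughout the paper,
$$
\gamma=\frac{r-2}{r-1},
$$
and implied constants may depend on all parameters except $m$.

\begin{thm}[Main theorem]\label{thm:main}
For every $r\ge3$ there is $p_0(r)$, bounded by a polynomial in $r$, such that for every prime $p\ge p_0(r)$,
$$
p^{\gamma m-O(\sqrt m)}\le |W_p(r,m)|\le 9\,p^{\gamma m+1}.
$$
The lower bound holds for all primes.
\end{thm}

Behind the upper bound is a trade-off between size and divisibility. The further a weight is from the average weight $(p-1)p^{m-1}$, the larger the power of $p$ that must divide it. The proof gives the following form of this statement.

\begin{cor}\label{cor:digits}
Let $r\ge3$ and $p\ge p_0(r)$. Every weight of $RM_p(r,m)$ has the form $(p-1)p^{m-1}+up^k$, where $u,k$ are integers and $|u|\le2p^{\gamma m+1}$.
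\end{cor}

If we stay away from the average weight and $r\ge4$, no assumption on $p$ is needed.

\begin{thm}\label{thm:away}
Let $p$ be any prime, let $r\ge4$, and let $(1-\frac1p)(1-\frac1{p^2})\le\alpha<1-\frac1p$. Then
$$
p^{\gamma m-O(\sqrt m)}\le |W_p(r,m)\cap[0,\alpha]|\le p^{\gamma m+O(1)}.
$$
\end{thm}

One might now expect Theorem~\ref{thm:main} to hold for all primes. It does not.

\begin{thm}\label{thm:small}
For every prime $p$ and every $r\ge3$,
$$
|W_p(r,m)|\ge\left(p^{r-1}-(p-1)^{r-1}\right)^{m/r-O(\sqrt m)}.
$$
\end{thm}

This bound is exponentially larger than $p^{\gamma m}$ exactly when $(1-(1-1/p)^{r-1})^{r-1}>1/p$. For each $p$ this happens once $r$ is large, and for $p=2$ it happens for all $r\ge3$, by Bernoulli's inequality. For instance, binary quartics have $2^{2m/3+O(\sqrt m)}$ relative weights in $[0,3/8]$, while their total number of weights lies between $7^{m/4-O(\sqrt m)}$ and $O(8^{m/4})$. We do not determine the growth rate of the total count for small primes.

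\subsection{Related work}

Exact lists of weights are known for several families whose order is close to the largest possible one. See Carlet and Sol\'e~\cite{cs} and Lou and Wang~\cite{lw} for binary codes, and Shi, Xing and Sol\'e~\cite{sxs} for other fields. Shi, Li, Neri and Sol\'e~\cite{slns} study the number of weights of cyclic codes, including Reed--Muller codes of high order. We know of no earlier determination of the exponential growth rate for a fixed order $r\ge3$.

Ax's theorem has been extended to systems of equations~\cite{k71}, and refined in terms of the monomials that appear in the polynomial~\cite{as}. We need a refinement of another kind, in terms of the singular locus of the part of highest degree. This is Lemma~\ref{lem:main}(a), the main new ingredient of the paper.

Several of our tools come from earlier work. Expanding a form at a smooth point of its singular locus is an idea of Kazhdan, Lampert and Polishchuk~\cite{klp}, who build on work of Schmidt. Expansions in binomial coefficients were used by Wilson~\cite{wil} to prove theorems of Ax type. Passing from the divisibility of point counts to that of Frobenius eigenvalues through hyperplane sections follows Esnault and Katz~\cite{ek}. Lemma~\ref{lem:main}(b) is a version of Katz's estimate for singular exponential sums~\cite{k99}, with a constant independent of $m$. The upper bound in Theorem~\ref{thm:away} is a short consequence of a theorem of Kaufman and Lovett~\cite{kl}.

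\subsection{Organization}

Section~\ref{sec:thms} derives all of the results above from two lemmas. The first is a construction, given in Section~\ref{sec:construct}. The second is a pair of estimates for exponential sums, proved in Section~\ref{sec:main}.

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:away} and~\ref{thm:small}}\label{sec:thms}

Fix a valuation $v$ on $\Qb\subset\mathbb C$ with $v(p)=1$, and a primitive $p$-th root of unity $\zeta$. Then $v(\zeta-1)=\frac1{p-1}$. For a polynomial $f$ in $m$ variables over an extension $\F_q$ of $\F_p$, let
$$
S_q(f)=\sum_{x\in\F_q^m}\zeta^{\mathrm{Tr}f(x)},
$$
where $\mathrm{Tr}$ is the trace to $\F_p$. We write $S=S_p$. For $f$ over $\F_p$, orthogonality of characters gives
\begin{equation}\label{eq:wt}
\wt(f)=(p-1)p^{m-1}-\frac1p\sum_{a\in\F_p\setminus\{0\}}S(af).
\end{equation}

Let $\B(d,m)$ be the set of numbers $\beta$ for which some $f\in RM_p(d,m)$ has $S(af)=\beta p^m$ for all $a\ne0$. By~\eqref{eq:wt}, such an $f$ has relative weight $(1-1/p)(1-\beta)$. In particular $|W_p(d,m)|\ge|\B(d,m)|$. Our first lemma writes an arbitrary string of digits into an element of $\B(d,m)$.

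\begin{lemma}\label{lem:construct}
Let $d\ge3$, and let $h(t,x_1,\dots,x_n)$ be a polynomial over $\F_p$ of degree at most $d-1$. Suppose that $h(0,\cdot)$ has $A\ge2$ zeros in $\F_p^n$ and $h(1,\cdot)$ has $B\ge1$ zeros. For all large $m$ there are integers
$$
N=\frac m{n+1}-O(\sqrt m),\qquad E=\frac{nm}{n+1}+O(\sqrt m)
$$
such that $p^{-E}\sum_{i=0}^N\epsilon_iA^iB^{N-i}\in\B(d,m)$ for all $\epsilon_0,\dots,\epsilon_N\in\{0,\dots,A-1\}$.
\end{lemma}

The second lemma controls both the divisibility and the size of $S(f)$ by a single parameter.

\begin{dfn}[Singular codimension]
The \emph{top part} of a polynomial $f$ of degree at most $r$ is its homogeneous component $\omega$ of degree $r$, which may be zero. We let $c(f)$ be the codimension of $\{\nabla\omega=0\}$ in $\Fb^m$.
\end{dfn}

\begin{lemma}\label{lem:main}
Let $p>r\ge3$ and $K=3(r+2)^2$. Let $f$ be a polynomial over $\F_p$ in $m$ variables of degree at most $r$, and let $c=c(f)$. Then:
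\begin{enumerate}[(a)]
\item $\displaystyle v(S(f))\ge\frac{m-7c/8}{r-1}-\frac{10rc}p$.
\item If $p\ge4K^2$, then $|S(f)|\le2p^m(K/\sqrt p)^c$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Apply Lemma~\ref{lem:construct} with $d=r$ and $h=x_1\cdots x_{r-1}-t$. Here $A=p^{r-1}-(p-1)^{r-1}$ and $B=(p-1)^{r-2}$ are coprime. If two strings of digits first differ in position $i$, their sums differ modulo $A^{i+1}$. So we obtain $A^{N+1}$ distinct weights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:away}]
If $\relwt(f)\le\alpha$, the distribution of $f$ has statistical distance at least $1-1/p-\alpha$ from uniform. By~\cite[Theorem 4]{kl}, $f$ is then a function of $C=C(p,r,\alpha)$ polynomials $g_1,\dots,g_C$ of degree at most $r-1$. By the Ax--Katz theorem~\cite{k71}, the size of each fiber of $(g_1,\dots,g_C)$ has valuation at least $m/(r-1)-C$. The same is true of $\wt(f)$, and the upper bound follows.

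For the lower bound, put $d=r-1\ge3$. We use Lemma~\ref{lem:construct} twice. The choice $h=tx_1$ has $A=p$ and $B=1$, and gives
\begin{equation}\label{eq:cubic}
\{kp^{-E_1}:0\le k<p^{N_1}\}\subseteq\B(3,m),\qquad N_1,E_1=m/2+O(\sqrt m).
\end{equation}
Next take $h=\mathrm{Nm}(x_1,\dots,x_{d-1})+t-1$, where $\mathrm{Nm}$ is the norm form of $\F_{p^{d-1}}$ over $\F_p$. Now $A=\frac{p^{d-1}-1}{p-1}\ge p^{d-2}$ and $B=1$, so
$$
\{kp^{-E_2}:0\le k<p^{(d-2)N_2}\}\subseteq\B(d,m),\qquad N_2=\frac md-O(\sqrt m),\quad E_2=\gamma m+O(\sqrt m).
$$
For large $m$ we have $0\le E_2-E_1\le(d-2)N_2$, because $0<\frac12-\frac1d<1-\frac2d$. The second progression thus fills the gaps of the first. If $\beta_1$ ranges over the first and $\beta_2$ over the second, then $\beta_1+\beta_2$ takes at least $p^{N_1+E_2-E_1}=p^{\gamma m-O(\sqrt m)}$ values.

Let $f_1(x)$ and $f_2(x)$ realize $\beta_1$ and $\beta_2$ on the same $m$ variables, and put
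$$
f=y_1f_1(x)+y_2f_2(x)+y_0y_1y_2\in RM_p(r,m+3).
$$
Summing over $y_0$ removes all terms with $y_1y_2\ne0$. Hence for $a\ne0$,
$$
p^{-m-3}S(af)=p^{-2}\bigl(1+(p-1)(\beta_1+\beta_2)\bigr)\ge p^{-2}.
$$
So $\relwt(f)\le\alpha$, and $\relwt(f)$ determines $\beta_1+\beta_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:digits}]
The lower bound follows from~\eqref{eq:cubic} when $r=3$, and from Theorem~\ref{thm:away} when $r\ge4$.

Let $p\ge p_0(r)=(2K)^{32}$, so that $\frac7{8(r-1)}+\frac{10r}p\le\frac{15}{32}$. Take $f\in RM_p(r,m)$, and put $c=c(f)$ and $k=\lceil\frac m{r-1}-\frac{15c}{32}\rceil-1$. All nonzero multiples of $f$ have the same singular codimension. By~\eqref{eq:wt} and Lemma~\ref{lem:main}(a), there is an integer $u$ with $\wt(f)=(p-1)p^{m-1}+up^k$. By Lemma~\ref{lem:main}(b),
$$
|u|\le2p^{m-k}(K/\sqrt p)^c\le2p^{\gamma m+1}(Kp^{-1/32})^c\le2^{1-c}p^{\gamma m+1}.
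$$
This proves the corollary. The pair $(c,u)$ determines the weight, and all pairs with $u=0$ give the same weight. The number of weights is therefore at most $1+\sum_{c\ge0}2^{2-c}p^{\gamma m+1}\le9p^{\gamma m+1}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:construct}}\label{sec:construct}

If $h_1,\dots,h_k$ have degree at most $d-1$, then the fraction of points at which they all vanish equals the average of $\zeta^{a\sum y_jh_j}$ for each $a\ne0$, where the $y_j$ are new variables. This fraction thus lies in $\B(d,m)$, provided that the number of variables plus the number of equations is at most $m$. We will build a system with the required number of solutions.

A \emph{counter with $M$ states} is the system
$$
u_j(u_j-u_{j-1})=0\qquad(1\le j\le M-1),
$$
where $u_0$ stands for the constant $1$. Its solutions are the $M$ vectors $(1,\dots,1,0,\dots,0)\in\F_p^{M-1}$. They are affinely independent, so every $\F_p$-valued function of the state is given by an affine polynomial. Consequently, every function of the states of two counters on disjoint variables is given by a polynomial of degree at most $2$.

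\begin{proof}[Proof of Lemma~\ref{lem:construct}]
Let $N=L^2-1$, with $L$ to be chosen. Take one counter whose state is a number $i'\in\{0,\dots,L-1\}$, and another whose state is a pair $(i'',z)\in\{0,\dots,L-1\}\times\{0,\dots,A-1\}$. Write $i=Li'+i''$. Add one quadratic equation which holds exactly when $z<\epsilon_i$. For each $i\in\{0,\dots,N\}$, the system now has $\epsilon_i$ solutions with that value of $i$.

Choose $L(L-1)$ functions of $i'$ with values in $\{0,1\}$, such that exactly $Li'$ of them vanish. Choose $L-1$ such functions of $i''$, such that exactly $i''$ of them vanish. Together they are given by affine polynomials $t_1,\dots,t_N$, of which exactly $i$ vanish. Add the equations
$$
h(t_j,x^{(j)})=0\qquad(1\le j\le N),
$$
where each $x^{(j)}$ is a new block of $n$ variables. The resulting system has degree at most $d-1$, and it has $\sum_i\epsilon_iA^iB^{N-i}$ solutions.

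The number of variables is $E=nN+O(L)$ and the number of equations is $N+O(L)$. Neither depends on the digits. Take the largest $L$ for which their sum is at most $m$.
\end{proof}

\section{Proof of Lemma~\ref{lem:main}}\label{sec:main}

Throughout this section $p>r\ge3$. Ax's bound for degree $r-1$ is $v(S(f))\ge m/(r-1)$, and we must show that the top part costs only a small multiple of $c$. We measure the complexity of a form in two ways. Let $\m$ denote the ideal generated by the $p$-th powers of the variables. It contains the $p$-th power of every linear form, so it does not depend on the choice of linear coordinates.

\begin{dfn}[Global and local rank]
Let $\omega$ be a form of degree $r$ over $\Fb$.
\begin{itemize}
\item Its \emph{global rank} $s(\omega)$ is the least $s$ for which $\omega(x)=R(G_1(x),\dots,G_s(x);x)$, where the $G_i$ have degree at most $r-2$, and the polynomial $R(u;x)$ has degree at most $r-2$ in $x$ and any degree in $u$.
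\item Its \emph{local rank} $b(\omega)$ is the least $b$ for which some polynomial of degree at most $r$ with top part $\omega$ lies in an ideal $(g_1,\dots,g_b)^2+\m$ with all $g_i(0)=0$.
\end{itemize}
\end{dfn}

Global rank is subadditive and does not increase under linear substitutions. In the definition of local rank we may use either polynomials or power series, since the two rings agree modulo $\m$.

We first restrict $\omega$ to a subspace on which both ranks are small. We then show that small ranks force divisibility. The subspace and the decompositions may exist only over an extension of $\F_p$, so a last step returns to the prime field.

\subsection{Restricting the top part}

Let $V=\Fb^m$. For a space $Y\subseteq V^*$ of linear forms, let $Y^\perp$ be their common kernel and let $\omega_Y$ be the restriction of $\omega$ to $Y^\perp$.

\begin{lemma}\label{lem:structure}
Let $\omega$ be a form of degree $r$ on $V$, and let $c=c(\omega)$. There is a subspace $Y\subseteq V^*$ such that
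$$
\dim Y+\tfrac12b(\omega_Y)\le\tfrac78c\qquad\text{and}\qquad s(\omega_Y)\le10rc.
$$
\end{lemma}

If $\omega=0$ we can take $Y=0$, so assume that $\omega\ne0$. We abbreviate $s(\omega_Y)$ to $s(Y)$.

\begin{claim}\label{claim:intersect}
For any $Y,Y'\subseteq V^*$ we have $s(Y\cap Y')\le s(Y)+2s(Y')+\dim Y+\dim Y'$.
\end{claim}

\begin{proof}
Choose coordinates $(y,y',x)$ on $(Y\cap Y')^\perp$ such that $Y^\perp=\{y=0\}$ and $Y'^\perp=\{y'=0\}$. Write
$$
\omega(y,y',x)=\omega(0,y',x)+\omega(y,0,x)-\omega(0,0,x)+T.
$$
The first three terms have global ranks at most $s(Y)$, $s(Y')$ and $s(Y')$. Each monomial of $T$ contains a variable from $y$ and one from $y'$, so it has degree at most $r-2$ in $x$. Taking the variables $y,y'$ as the $G_i$ gives $s(T)\le\dim Y+\dim Y'$.
\end{proof}

Let $\Sigma$ be an irreducible component of $\{\nabla\omega=0\}$ of codimension $c$, with its reduced structure. For a smooth point $z\in\Sigma$, let $N_z\subseteq V^*$ be the $c$-dimensional space of linear forms vanishing on the tangent space $T_z\Sigma$. Center the coordinates at $z$, and let $I_z\subset\Fb[[x]]$ be the ideal of $\Sigma$. It is generated by any $g_1,\dots,g_c\in I_z$ whose linear parts form a basis of $N_z$. We call these \emph{local equations} at $z$, and write $g^{(j)}$ for the component of degree $j$ of a series $g$.

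\begin{claim}\label{claim:taylor}
If $g_1,\dots,g_c$ are local equations at $z$, then $\omega(z+x)\in(g_1,\dots,g_c)^2$. Moreover,
\begin{equation}\label{eq:taylor}
\omega=\sum_{i=1}^c\lambda_i\,g_i^{(r-1)}+T,\qquad\text{with }\lambda_i\in N_z\text{ and }s(T)\le(r-2)c.
\end{equation}
In particular $s(N_z)\le(r-2)c$.
\end{claim}

\begin{proof}
By Euler's identity $\omega$ vanishes on $\Sigma$, so $\omega(z+x)=\sum a_ig_i$. Differentiating gives $\sum a_i\nabla g_i\equiv0$ modulo $I_z$. The $\nabla g_i$ are independent at the origin, so each $a_i$ lies in $I_z$. Thus $\omega(z+x)=\sum a_{il}g_ig_l$.

Taking components of degree $r$ expresses $\omega(x)$ as the sum of the products $a_{il}^{(j)}g_i^{(j')}g_l^{(j'')}$ with $j+j'+j''=r$ and $j',j''\ge1$. The products with $\{j',j''\}=\{1,r-1\}$ give the sum in~\eqref{eq:taylor}. In all other products $j,j',j''\le r-2$. For these we take the $g_i^{(j)}$ with $1\le j\le r-2$ as the polynomials in the definition of global rank.
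\end{proof}

For $Y\subseteq V^*$, let $\rho(Y)$ be the maximum of $\dim Y-\dim(Y\cap N_z)$ over the smooth points $z\in\Sigma$. This is the largest dimension of the restriction of $Y$ to a tangent space $T_z\Sigma$, so it cannot increase when $Y$ is replaced by a subspace.

\begin{claim}\label{claim:equations}
Let $z$ attain the maximum in $\rho(Y)$, and let $t=\dim(Y\cap N_z)=\dim Y-\rho(Y)$. There are local equations at $z$ such that each of $g_1,\dots,g_t$ is congruent modulo $\m$ to a power series in the forms of $Y$.
\end{claim}

\begin{proof}
Extend a basis $y_1,\dots,y_t$ of $Y\cap N_z$ by forms $u=(u_1,\dots,u_\rho)$ to a basis of $Y$, where $\rho=\rho(Y)$. Choose further linear forms $u'$ such that $(u,u')$ restricts to a basis of $(T_z\Sigma)^*$. Then $\Fb[[x]]/I_z=\Fb[[u,u']]$. So $y_i\equiv\phi_i(u,u')$ modulo $I_z$, where $\phi_i$ has no constant or linear terms.

By the maximality of $\rho$, the differential form $du_1\wedge\dots\wedge du_\rho\wedge dy_i$ vanishes at every smooth point of $\Sigma$, and hence is zero on the smooth locus. This says that $\partial\phi_i/\partial u'_j=0$ for all $j$. Each $u'_j$ thus occurs in $\phi_i$ only with exponents divisible by $p$, and $\phi_i(u,u')\equiv\phi_i(u,0)$ modulo $\m$. Put $g_i=y_i-\phi_i(u,u')$ for $i\le t$, and complete these to a system of local equations.
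\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Begin with $Y_0=N_z$ for any smooth point $z$. As long as $\rho(Y_0)>c/4$, intersect $Y_0$ with a space $N_{z'}$ which lowers its dimension by more than $c/4$. This happens at most three times. By Claims~\ref{claim:intersect} and~\ref{claim:taylor}, each step raises $s(Y_0)$ by at most $2rc$. We end with
$$
\dim Y_0\le c,\qquad\rho(Y_0)\le c/4,\qquad s(Y_0)\le7rc.
$$

Apply Claim~\ref{claim:equations} to $Y_0$, obtaining $z$, $t$ and $g_1,\dots,g_c$, and consider~\eqref{eq:taylor}. Since $r-1<p$, the forms $g_1^{(r-1)},\dots,g_t^{(r-1)}$ are polynomials in $Y_0$. So $\sum_{i\le t}\lambda_ig_i^{(r-1)}$ is a polynomial in at most $2c$ linear forms. Let $Y_1\subseteq N_z$ be the span of $\lambda_{t+1},\dots,\lambda_c$. Restricting~\eqref{eq:taylor} to $Y_1^\perp$ gives $s(Y_1)\le2c+(r-2)c=rc$.

Set $Y=Y_0\cap Y_1$. Claim~\ref{claim:intersect} gives $s(Y)\le10rc$. Since $Y$ lies in both $Y_0\cap N_z$ and $Y_1$,
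$$
\dim Y\le\min(t,c-t)\le c/2.
$$

Finally, apply Claim~\ref{claim:equations} to $Y$ itself, obtaining a point $z'$ and new local equations. The first $\dim Y-\rho(Y)$ of them fall into $\m$ when restricted to $Y^\perp$. The polynomial $\omega(z'+x)$, for $x\in Y^\perp$, has top part $\omega_Y$. By the first assertion of Claim~\ref{claim:taylor}, and since $\rho(Y)\le c/4$,
$$
b(\omega_Y)\le c-\dim Y+c/4.
$$
Hence $\dim Y+\frac12b(\omega_Y)\le\frac58c+\frac12\dim Y\le\frac78c$.
\end{proof}

\subsection{From ranks to divisibility}

In the next lemma the global rank is divided by $p$. This is why a crude bound on it was enough above.

\begin{lemma}\label{lem:padic}
Let $q=p^e$, and let $f$ be a polynomial over $\F_q$ in $n$ variables, of degree at most $r$ and with top part $\omega$. Suppose that $b(\omega)\le b$, and that $s(\omega)\le s$ is witnessed by polynomials over $\F_q$. Then
$$
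v(S_q(f))\ge e\left(\frac{n-b/2}{r-1}-\frac sp\right).
$$
\end{lemma}

Write $g^{[j]}=g^j/j!$, and $x^{[a]}=\prod_ix_i^{[a_i]}$ for a multi-index $a$. The local rank enters through the following claim.

\begin{claim}\label{claim:pd}
Let $F$ be a form of degree $r$ with integer coefficients whose reduction modulo $p$ has local rank at most $b$. Then every coefficient of $F^{[j]}$ in the basis $\{x^{[a]}\}$ has valuation at least $j/p-b/2$.
\end{claim}

\begin{proof}
Let $P\equiv\sum a_{il}g_ig_l$ modulo $\m$ be a polynomial as in the definition of local rank. As $p$ is odd, we can take $(a_{il})$ symmetric, and diagonalize its constant term by a linear change of the $g_i$. So we may assume that
$$
P=\sum_i\kappa_ig_i^2+\sum_{i,l}a_{il}g_ig_l+\sum_ix_i^pU_i,
$$
where the $\kappa_i$ are constants and $a_{il}(0)=0$.

Lift all coefficients to the ring of integers $\mathcal O$ of an unramified extension of $\mathbb Q_p$, keeping zero constant terms equal to zero. Choose the lift of $P$ to have degree at most $r$ and top part $F$. Let $D$ be the $\mathcal O$-span of the $x^{[a]}$, which is a ring, and let $D^+$ be its ideal of elements without constant term. We use the standard fact that $g^{[j]}\in D$ whenever $g\in D^+$. Since $x_i^p=p!\,x_i^{[p]}$, the lifts satisfy
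$$
P=\sum_i\kappa_ig_i^2+\sum_{i,l}a_{il}g_ig_l+pH\qquad\text{for some }H\in D^+.
$$
By the multinomial theorem, $P^{[j]}$ is the sum of the terms
$$
\prod_i\frac{\kappa_i^{\mu_i}g_i^{2\mu_i}}{\mu_i!}\cdot\prod_{i,l}a_{il}^{[\nu_{il}]}(g_ig_l)^{\nu_{il}}\cdot p^uH^{[u]},\qquad\sum\mu_i+\sum\nu_{il}+u=j.
$$
Let $n_i$ be the total exponent of $g_i$ in such a term. Then $n_i\ge2\mu_i$ and $\sum n_i=2(j-u)$. Since $g_i^{n_i}\in n_i!\,D$, the term lies in $p^u\prod_i(n_i!/\mu_i!)\,D$. Now
$$
v(n_i!/\mu_i!)\ge\left\lfloor\frac{n_i}p\right\rfloor-\left\lfloor\frac{n_i}{2p}\right\rfloor\ge\frac12\left\lfloor\frac{n_i}p\right\rfloor\ge\frac{n_i}{2p}-\frac12.
$$
So all coefficients of $P^{[j]}$ have valuation at least $\min_u\bigl(u+\frac{j-u}p-\frac b2\bigr)=\frac jp-\frac b2$. The component of $P^{[j]}$ of degree $rj$ is $F^{[j]}$.
\end{proof}

Identify $\F_p^n$ with $\Omega=\{0,\dots,p-1\}^n$. Every function $\varphi:\Omega\to\Qb$ has a unique expansion $\varphi=\sum_{a\in\Omega}\varphi_a\binom xa$, where $\binom xa=\prod_i\binom{x_i}{a_i}$. For $0\le\theta\le1$ and $|a|=\sum a_i$, define
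$$
w_\theta(\varphi)=\min_{a\in\Omega}\left(v(\varphi_a)-\frac{\theta|a|}{p-1}\right).
$$
This is a concave function of $\theta$, and $w_\theta(\varphi+\varphi')\ge\min(w_\theta(\varphi),w_\theta(\varphi'))$. We need three more properties.

\begin{enumerate}[(i)]
\item An integer-valued polynomial of degree at most $k$ has $w_\theta\ge-\theta k/(p-1)$. Indeed, it is an integer combination of the $\binom xa$ with $|a|\le k$, and those with $a\notin\Omega$ vanish on $\Omega$. Applying this to $\binom xa\binom x{a'}$ shows that $w_\theta(\varphi\varphi')\ge w_\theta(\varphi)+w_\theta(\varphi')$.
\item If $g$ is a polynomial over $\F_p$ of degree at most $d$, where $d\ge1$, then $w_{1/d}(\zeta^g)\ge0$. To see this, lift $g$ to a polynomial $G$ of the same degree with nonnegative integer coefficients, and apply (i) to $\zeta^g=\sum_j(\zeta-1)^j\binom Gj$.
\item We have $v\bigl(\sum_{x\in\Omega}\varphi(x)\bigr)\ge w_\theta(\varphi)+\theta n$. Indeed, $\sum_{x=0}^{p-1}\binom xa=\binom p{a+1}$ has valuation at least $\theta(1-\frac a{p-1})$ for $0\le a\le p-1$.
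\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:padic}]
We first reduce to $q=p$. Let $\beta_1,\dots,\beta_e$ be a basis of $\F_q$ over $\F_p$, and let $\sigma$ be the Frobenius acting on coefficients. In the coordinates $x=\sum_\nu\beta_\nu X_\nu$, the function $\mathrm{Tr}f$ is given by the polynomial
$$
\sum_{i=0}^{e-1}f^{\sigma^i}\Bigl(\sum_\nu\beta_\nu^{p^i}X_\nu\Bigr)
$$
in $en$ variables over $\F_p$. After an invertible linear substitution over $\Fb$, its top part is a sum of $e$ conjugates of $\omega$ on disjoint sets of variables. So it has local rank at most $eb$. Replacing each $G_i$ by its $e$ coordinates shows that it has global rank at most $es$, witnessed over $\F_p$. We may therefore assume that $e=1$.

Put
$$
\theta_1=\frac1{r-1+1/p},\qquad\theta=\frac1{r-1},\qquad\theta_2=\frac1{r-2}.
$$
We bound $w_{\theta_1}(\zeta^\omega)$ using the local rank and $w_{\theta_2}(\zeta^\omega)$ using the global rank, and then interpolate.

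\emph{The bound at $\theta_1$.} Lift $\omega$ to a form $F$ with nonnegative integer coefficients. In each of the series $\exp(T)-1$ and $\log(1+T)$, the coefficient of $T^k$ has valuation at least $-\frac{k-1}{p-1}$. In their $i$-th powers it therefore has valuation at least $-\frac{k-i}{p-1}$. The identity $\exp(xT)=\sum_i\binom xi(\exp(T)-1)^i$ now gives $w_1(x^{[a]})\ge-\frac{|a|}{p-1}$. By Claim~\ref{claim:pd},
$$
w_1(F^{[i]})\ge\frac ip-\frac b2-\frac{ri}{p-1}.
$$
Comparing coefficients of $T^j$ in $(1+T)^F=\sum_iF^{[i]}\log(1+T)^i$, we get
$$
w_1\left(\binom Fj\right)\ge\min_{0\le i\le j}\left(-\frac{j-i}{p-1}+\frac ip-\frac b2-\frac{ri}{p-1}\right)=-\frac b2-\frac j{(p-1)\theta_1},
$$
where the minimum is attained at $i=j$. Also $w_0(\binom Fj)\ge0$ by (i). Concavity gives $w_{\theta_1}(\binom Fj)\ge-\frac{\theta_1b}2-\frac j{p-1}$. Since $\zeta^\omega=\sum_j(\zeta-1)^j\binom Fj$, we conclude that
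\begin{equation}\label{eq:theta1}
w_{\theta_1}(\zeta^\omega)\ge-\theta_1b/2.
\end{equation}

\emph{The bound at $\theta_2$.} Write $\omega=R(G(x);x)$ with $G=(G_1,\dots,G_s)$. Then
$$
\zeta^{\omega(x)}=p^{-s}\sum_{u,t\in\F_p^s}\zeta^{R(u;x)+t\cdot(G(x)-u)}.
$$
Each exponent has degree at most $r-2$ in $x$, so (ii) gives
\begin{equation}\label{eq:theta2}
w_{\theta_2}(\zeta^\omega)\ge-s.
\end{equation}

\emph{Interpolation.} We have $\theta=(1-\eta)\theta_1+\eta\theta_2$ with $\eta=\frac{r-2}{(r-1)(p+1)}<\frac1p$. By concavity, \eqref{eq:theta1} and~\eqref{eq:theta2} give $w_\theta(\zeta^\omega)\ge-\theta b/2-s/p$. Since $f-\omega$ has degree at most $r-1$, (i) and (ii) give the same bound for $w_\theta(\zeta^f)$. The lemma follows from (iii).
\end{proof}

\subsection{Returning to the prime field}

Let $f$ be as in Lemma~\ref{lem:main}. Fix a prime $\ell\ne p$ and an embedding of $\Qb$ in $\Qb_\ell$. For an affine subspace $L\subseteq\Fb^m$ of dimension $n$, let $H^i_c(L)$ be its $\ell$-adic cohomology with compact support, with coefficients in the Artin--Schreier sheaf attached to $f$ and $\zeta$. We use the following known facts.

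\begin{enumerate}[(C1)]
\item $H^i_c(L)=0$ unless $n\le i\le2n$. If $L$ is defined over $\F_q$, then the sum of $\zeta^{\mathrm{Tr}f}$ over $L(\F_{q^j})$ is the alternating sum of the traces of $\mathrm{Frob}_q^j$ on the $H^i_c(L)$. The eigenvalues of $\mathrm{Frob}_q$ on $H^i_c(L)$ are algebraic, of absolute value at most $q^{i/2}$. (These are Artin's vanishing theorem, Grothendieck's trace formula, and Deligne's theorem~\cite{d80}.)
\item The sum of the dimensions of the $H^i_c(L)$ is at most $3(r+2)^{n+1}$, which is at most $K^n$ for $n\ge1$ (Katz~\cite{k01}; see~\cite[Theorem 1.3.10]{wz} for sharper bounds).
\item If $n\ge1$ and the gradient of the top part of $f|_L$ vanishes only at the origin, then $H^i_c(L)=0$ for $i\ne n$ (Deligne~\cite[\S8]{d74}).
\item For a general affine hyperplane $L'\subset L$ and every $i>n$, the Gysin map $H^{i-2}_c(L')(-1)\to H^i_c(L)$ is surjective. So if $L$ and $L'$ are defined over $\F_q$, each eigenvalue on $H^i_c(L)$ is $q$ times an eigenvalue on $H^{i-2}_c(L')$. (This is the Poincar\'e dual form of Deligne's weak Lefschetz theorem~\cite[Appendix]{k93}; see also~\cite[Lemma 2.3.3]{wz}.)
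\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Choose affine subspaces $\Fb^m=L_m\supset L_{m-1}\supset\dots\supset L_0$, each a general hyperplane in the one before.

(a) Let $\tau=\frac{m-7c/8}{r-1}-\frac{10rc}p$. Let $\omega$ be the top part of $f$, and let $Y$ be given by Lemma~\ref{lem:structure}. Choose $q=p^e$ such that all the $L_n$, the space $Y$ and a decomposition witnessing $s(\omega_Y)$ are defined over $\F_q$.

Let $j\ge1$, and let $\xi$ be an affine polynomial over $\F_{q^j}$. On each coset of $Y^\perp$, the top part of $f+\xi$ is $\omega_Y$. Applying Lemma~\ref{lem:padic} to each coset gives $v(S_{q^j}(f+\xi))\ge je\tau$. The sum of $\zeta^{\mathrm{Tr}f}$ over $L_n(\F_{q^j})$ is the average of $S_{q^j}(f+\xi)$ over the $q^{j(m-n)}$ affine polynomials $\xi$ that vanish on $L_n$. Its valuation is therefore at least $j\tau_n$, where
$$
\tau_n=e(\tau-m+n).
$$

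We show by induction on $n$ that all eigenvalues of $\mathrm{Frob}_q$ on all the $H^i_c(L_n)$ have valuation at least $\tau_n$. For $i>n$ this follows from (C4) and the induction hypothesis, and there is nothing to prove if $n=0$. It remains to treat the eigenvalues $\alpha_1,\alpha_2,\dots$ on $H^n_c(L_n)$. By the trace formula, $v(\sum_k\alpha_k^j)\ge j\tau_n$ for every $j\ge1$. So the power series of the rational function $\sum_k\frac{\alpha_kT}{1-\alpha_kT}$ converges $p$-adically on the disc $v(T)>-\tau_n$. The function has a pole at each $1/\alpha_k$, and hence $v(\alpha_k)\ge\tau_n$ for all $k$.

For $n=m$, the space $L_m$ is defined over $\F_p$ and $\mathrm{Frob}_q=\mathrm{Frob}_p^e$. All eigenvalues of $\mathrm{Frob}_p$ thus have valuation at least $\tau$. The trace formula over $\F_p$ gives $v(S(f))\ge\tau$.

(b) We may assume that $c\ge1$. By Bertini's theorem, each general hyperplane section lowers the dimension of the singular cone of the top part by one, as long as that dimension is positive. So (C3) applies to $L_c$.

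By repeated use of (C4), we have $\dim H^{2m-j}_c(L_m)\le\dim H^{2n-j}_c(L_n)$ whenever $0\le j\le n\le m$. For $j<c$, taking $n=c$ shows that $H^{2m-j}_c(L_m)=0$. For $j\ge c$, taking $n=j$ and using (C2) shows that its dimension is at most $K^j$. By (C1),
$$
|S(f)|\le\sum_{j=c}^mK^jp^{m-j/2}\le2p^m(K/\sqrt p)^c.
$$
\end{proof}

\section{Open problems}

The main case left open is the total count for small primes. We conjecture that Theorem~\ref{thm:small} is tight for binary codes, so that
$$
|W_2(r,m)|=(2^{r-1}-1)^{m/r+o(m)}.
$$
This would follow if the odd part of every nonzero $|S(f)|$, for $f\in RM_2(r,m)$, were at most $(2^{r-1}-1)^{m/r}$. When $r$ divides $m$, that value is attained by a sum of $m/r$ disjoint monomials of degree $r$.

We made no attempt to optimize $p_0(r)$. Theorem~\ref{thm:small} shows that it must tend to infinity with $r$, and it would be interesting to know exactly which pairs $(p,r)$ have exponent $\gamma$. We also do not know the true size of the $O(\sqrt m)$ term in Theorems~\ref{thm:main} and~\ref{thm:away}.

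\end{document}
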